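# Predictor Width for Federated Learning over Wireless Networks: Linear Below the Learning Rate 1/L, Unbounded at It

Claude

*Autonomous unpublished manuscript*

**Abstract**—A base station (BS) that is short of resource blocks can replace missing federated learning (FL) uploads with predictions. Chen, Poor, Saad, and Cui proposed to compute them with a one-hidden-layer network whose input is the local model of one permanently connected user. We ask how many neurons this network needs. Consider logistic regression with $W$ parameters, global models of norm at most $\rho$, and a learning rate $\lambda\le(1-\Delta)/L$. We show that $W\epsilon^{-O((\rho/\Delta)^7)}$ neurons give uniform error $\epsilon$ for all datasets, and that the BS can find them online at one upload per neuron. For fixed $\rho$, $\Delta>0$, and $\epsilon$, the optimal width is $\Theta(W)$. An exponential dependence on a power of $\rho/\Delta$ is unavoidable. At $\lambda=1/L$, the rate in the original convergence analysis, no fixed tanh architecture of any depth works for all datasets, even when $W=2$. Both obstacles disappear if the network is given the global model instead.

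*Index Terms*—Federated learning; local model prediction; shallow networks; depth separation.

## I. Introduction

In wireless FL, only a few users can upload at each iteration, and favoring some of them can bias the trained model [2]. The scheme of [1] compensates by predicting the missing local models. One user, called the *anchor* here, always uploads. A tanh network with one hidden layer maps the anchor's local model to an estimate of another user's local model. The best guarantee in [1], its Corollary 2, assumes that every such estimate is accurate. Whether a network of moderate size can meet this assumption is left open. Other remedies, such as [3], reuse old gradients and do not face the question.

The difficulty is that the predictor must undo the anchor's gradient step before applying the other user's step. For logistic regression, a gradient step is a shallow residual block. The standard way to invert such a block is fixed-point iteration [4], which produces a deep network.

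Several lines of work address related approximation problems. Sampling arguments [5] compress a function that is already an average of neurons, but the inverse is not given in this form. Emulating a general polynomial with tanh neurons [6] costs a power of $W$ that grows with the degree. The compression bound in [7] is polylogarithmic in $1/\epsilon$, with an exponent that grows with the input dimension. The works [8]–[10] control smooth networks of fixed depth through tensor features, and [10] does so under spectral norm constraints. The closest positive result is [11], which gives polynomial width at fixed accuracy for certain fixed-depth targets on domains of constant radius. On the negative side, [12] and [13] show that removing one hidden layer can cost exponential width. To our knowledge, none of these results gives linear width for the inverse of a block under a spectral condition alone, or identifies when this fails.

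This paper supplies both. Its contributions are the following.

- We prove that a width linear in $W$ is necessary and sufficient when $\rho$ and $\epsilon$ are fixed and $\lambda L$ is bounded away from one. The main step shows that the inverse of a gradient step is stable under Gaussian smoothing whose variance per coordinate does not depend on $W$.
- We give an online rule that builds the predictor from uploads alone. Its number of failures does not depend on the dataset sizes or on the duration of training.
- We show that the worst-case number of neurons per model parameter is $\exp((\rho/\Delta)^{\Theta(1)})$ at small fixed accuracy. The lower bound allows arbitrary weights and continuous activations.
- We prove that at $\lambda=1/L$ the required size is unbounded in dimension two, at any depth.

Section II defines the problem, Section III presents the algorithm and the bounds, and Section IV concludes. The proofs are in the Appendix.

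## II. System Model and Problem Formulation

Norms are Euclidean for vectors and spectral for matrices. The letters $c,C$ and the $O(\cdot)$ notation denote absolute constants.

### A. Local Training

User $i$ holds $K_i$ samples with features $x_{ik}\in\mathbb R^W$, $\|x_{ik}\|\le1$, and labels $y_{ik}\in\{0,1\}$. Its cross-entropy loss is
$$F_i(g)=\frac1{K_i}\sum_k\Big[\ln\big(1+e^{x_{ik}^Tg}\big)-y_{ik}x_{ik}^Tg\Big].$$
As in [1], its local model is one full gradient step from the global model, $w_i(g)=g-\lambda\nabla F_i(g)$. Put $\varphi(t)=2\tanh(t/2)$, $m_i=\lambda/(4K_i)$, and $c_i=w_i(0)$. Then
$$w_i(g)=c_i+g-G_i(g),\qquad G_i(g)=m_i\sum_kx_{ik}\varphi(x_{ik}^Tg).\tag{1}$$
With $S_i=m_i\sum_kx_{ik}x_{ik}^T$, the Lipschitz constant of $\nabla F_i$ equals $\|S_i\|/\lambda$.

### B. Prediction Model

Let $i^*$ be the anchor and $j$ the user to be predicted. The predictor of [1] is
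$$\hat w_j=w_{i^*}-o(w_{i^*}),\qquad o(w)=b_0+\sum_{n=1}^Nv_n\tanh(a_n^Tw+b_n),\tag{2}$$
where $b_0,v_n,a_n\in\mathbb R^W$. A prediction *fails* if $\|\hat w_j-w_j\|>\epsilon$. This is the test of [1] with threshold $\gamma=\epsilon^2/(2W)$. We work with $\epsilon$ because it bounds the error that accepted predictions introduce into the aggregated model.

### C. Problem Formulation

Let $L$ be the larger of the two users' Lipschitz constants. Throughout,
$$\rho\ge1,\qquad0\le\Delta\le\tfrac14,\qquad0<\epsilon\le\tfrac12,\qquad\chi=\rho/\Delta .$$
Define $N^*=N^*(W,\rho,\Delta,\epsilon)$ as the least $N$ with the following property. For every $\lambda>0$ and every pair of datasets with $\lambda L\le1-\Delta$, some predictor (2) satisfies
$$\sup_{\|g\|\le\rho}\|\hat w_j-w_j(g)\|\le\epsilon.\tag{3}$$
The dataset sizes are unrestricted, and $N^*=\infty$ if no such $N$ exists. Our task is to estimate $N^*$.

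## III. Width of the Local Model Predictor

### A. Online Construction of the Predictor

By (1), $w_{i^*}-w_j=c_{i^*}-c_j+G_j(g)-G_{i^*}(g)$. The BS therefore has to learn $G_j(g)-G_{i^*}(g)$ as a function of $u=w_{i^*}-c_{i^*}$. Algorithm 1 does this with a kernel perceptron update. Each update needs one tanh neuron, because
$$e^s=\lim_{b\to\infty}\tfrac12e^{2b}\big(1+\tanh(s/2-b)\big)\tag{4}$$
uniformly on bounded intervals.

> **Algorithm 1** (with an integer parameter $D$)
>
> Collect $c_{i^*}$ and $c_j$, and set $\hat H=\tilde H=0$. At each FL iteration:
>
> 1. Form $u=w_{i^*}-c_{i^*}$ and predict with $o=c_{i^*}-c_j+\tilde H(u)$.
> 2. On the $n$th failure, obtain $w_j$ and compute $r=(w_{i^*}-w_j)-(c_{i^*}-c_j)-\hat H(u)$. Then:
>    - add the function $u'\mapsto r\exp(Du^Tu'/\rho^2-D)$ to $\hat H$;
>    - using (4), add to $\tilde H$ one tanh neuron and a constant that match this function within $2^{-n-1}\epsilon$ on $\|u'\|\le\rho$.

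### B. Width Analysis

We begin with learning rates below $1/L$.

**Theorem 1.** *Let $\Delta>0$ and $D=\lceil C_0\chi^7\ln(1/\epsilon)\rceil$, where $C_0$ is a sufficiently large absolute constant. On every sequence of global models of norm at most $\rho$, Algorithm 1 fails at most $W\epsilon^{-C\chi^7}$ times. Moreover,*
$$N^*\le W\epsilon^{-C\chi^7}.$$

*Proof:* Given in Appendix A.

The sequence in Theorem 1 may depend on earlier predictions. The bound therefore applies inside the FL loop, under any user selection rule, as long as the global model stays in the ball.

The next result shows that both the factor $W$ and the exponential dependence on $\chi$ are needed.

**Theorem 2.** *There are absolute constants $c,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$,*
$$N^*\ge\max\Big\{W,\ c\exp\big(c\min\{W,\chi^c\}\big)\Big\}.$$
*This remains true if every neuron may use its own continuous activation.*

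*Proof:* Given in Appendix B.

Fix $\epsilon\le\epsilon_0$. Theorems 1 and 2 give $\sup_WN^*/W=\exp(\chi^{\Theta(1)})$ as $\chi\to\infty$, along with the following regimes.

| Size of $\chi=\rho/\Delta$ | Required width |
|---|---|
| bounded | $\Theta(W)$ |
| at most $(\ln W)^{1/7}$ | polynomial in $W$ |
| at least $(\ln W)^C$ | superpolynomial in $W$ |
| at least $W^C$ | at least $e^{\Omega(W)}$ |

At the learning rate analyzed in [1], extra depth does not give a uniform bound either.

**Theorem 3.** *Let $W=2$, and fix any finite feedforward tanh architecture for $o$. There are two datasets and a learning rate with $S_{i^*}=S_j$ and $\lambda L=1$ for which every choice of weights has error above $1/400$ at some $\|g\|\le1$.*

*Proof:* Given in Appendix C.

Since $S_{i^*}=S_j$, here $L$ is also the exact smoothness constant of the global loss, as in [1]. The failure is not caused by a loss of information. Because $|\varphi(t)-\varphi(t')|<|t-t'|$ for $t\ne t'$, the map $g\mapsto w_{i^*}(g)$ is still injective at $\lambda L=1$.

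The BS knows the global model that it broadcast, so it can avoid the inversion altogether.

**Corollary 1.** *If the network $o$ receives $g$ instead of $w_{i^*}$, then $\min\{W\epsilon^{-C\rho^2},\,CW^2\rho^2/\epsilon^2\}$ neurons achieve (3) for every $\lambda\le1/L$.*

*Proof:* Given in Appendix D. The second bound is the classical sampling estimate.

### C. Implementation and Scope

Algorithm 1 uses no training samples, and a prediction costs $O(NW)$ operations. Like [1], it assumes that the BS is told whether a prediction passes the test.

The bounds are worst-case statements for binary logistic regression. Their constants are large, and the hard datasets mix features of very different norms. The powers of $\chi$ in Theorems 1 and 2 do not match, and we do not determine the optimal power of $1/\epsilon$.

## IV. Conclusion

Predicting one local model from another requires inverting a gradient step. We have shown that one hidden layer of linear width can do this on a bounded set of models when $\lambda L$ stays away from one, and that the layer can be learned from a linear number of uploads. The cost per parameter grows exponentially in a power of $\rho/\Delta$ and becomes unbounded at $\lambda=1/L$. Feeding the predictor the global model removes this dependence on the learning rate.

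## Appendix

### A. Proof of Theorem 1

We drop the index $i^*$. For a scalar function $f$, let $G[f](g)=m\sum_kx_kf(x_k^Tg)$, and define $G_j[f]$ likewise. For complex $b_k$ and $g$,
$$\Big\|m\sum_kb_kx_k\Big\|^2\le\|S\|\,m\sum_k|b_k|^2,\qquad m\sum_k|x_k^Tg|^2\le\|S\|\|g\|^2.\tag{5}$$
Hence $G[f]$ is $\|S\|\sup|f'|$-Lipschitz on a convex set, where the supremum runs over the arguments of $f$ that occur. The same holds for user $j$.

The map $\Psi(g)=g-G(g)$ is odd, and its Jacobian lies between $\Delta I$ and $I$. It therefore has an odd, $1/\Delta$-Lipschitz inverse $\Gamma:\mathbb R^W\to\mathbb R^W$. The possible inputs form the set $\mathcal D=\{\Psi(g):\|g\|\le\rho\}$, on which $\|u\|\le\rho$. The target is $H=(G_j-G)\circ\Gamma$.

**Step 1: A norm on power series.** For $P(u)=\sum_dP_du^{\otimes d}$, with $P_d$ a $W\times W^d$ matrix, put
$$\|P\|_*=\sum_d\|P_d\|(2\rho)^d.$$
For $a\ge1$, let $X_a$ have rows $\sqrt m\,(x_k^{\otimes a})^T$. The matrix $X_aX_a^T$ is the entrywise product of $X_1X_1^T$ with a Gram matrix whose diagonal is at most one. Schur's inequality gives $\|X_a\|\le\|X_1\|\le1$. A similar tensor estimate is used in [10].

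Thus $T_a=X_1^TX_a=m\sum_kx_k(x_k^{\otimes a})^T$ has norm at most one. Spectral norms multiply under Kronecker products, so
$$\|T_a(P^1\otimes\cdots\otimes P^a)\|_*\le\|P^1\|_*\cdots\|P^a\|_*.\tag{6}$$
For a polynomial $f(t)=\sum_{a\ge1}f_at^a$, we have $G[f](g)=\sum_af_aT_ag^{\otimes a}$.

**Step 2: A coarse inverse.** Let $z$ be standard Gaussian in $\mathbb R^W$, let $0<\sigma\le\Delta/2$, and define $Q(u)=\mathbb E\,\Gamma(u+\sigma z)$. We claim that
$$\sup_{\mathcal D}\|Q-\Gamma\|\le\frac{\rho\sigma^2}{\Delta^3},\qquad\|Q\|_*\le e^{4\rho^2/\sigma^2}.\tag{7}$$
Passing from noise stability to Hermite bounds is a familiar device [14]. What needs proof is stability under noise whose norm, about $\sigma\sqrt W$, can far exceed $\rho$.

Fix $u=\Psi(g)\in\mathcal D$ and define
$$n=\tfrac12[\Gamma(\sigma z+u)+\Gamma(\sigma z-u)],\qquad h=\tfrac12[\Gamma(\sigma z+u)-\Gamma(\sigma z-u)].$$
Since $\Gamma$ is odd, $\mathbb En=0$ and $\mathbb Eh=Q(u)$. Each $n_k=x_k^Tn$ is $\sigma/\Delta$-Lipschitz in $z$. The Gaussian Poincaré inequality, applied to $n_k$ and then to $n_k^2$, gives $\mathbb En_k^4\le5(\sigma/\Delta)^4$.

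For each value of $n$, the map $\Psi_n(v)=\frac12[\Psi(v+n)+\Psi(v-n)]$ is $\Delta$-strongly monotone, and $\Psi_n(h)=u=\Psi(g)$. Therefore
$$\Delta\|h-g\|\le\|\Psi_n(g)-\Psi(g)\|.$$
The function $y\mapsto\frac12[\varphi(y+n_k)+\varphi(y-n_k)]-\varphi(y)$ vanishes at zero. Its derivative is at most $n_k^2/4$ in absolute value, because $|\varphi'''|\le1/2$. As $g$ is deterministic, (5) yields
$$\Delta^2\,\mathbb E\|h-g\|^2\le\frac m{16}\sum_k(x_k^Tg)^2\,\mathbb En_k^4\le\frac5{16}\rho^2\Big(\frac\sigma\Delta\Big)^4.$$
This proves the first bound in (7).

For the second bound, write
$$Q(u)=\mathbb E\big[\Gamma(\sigma z)\,e^{u^Tz/\sigma-\|u\|^2/(2\sigma^2)}\big]$$
and expand the exponential in Hermite tensors. This gives $Q_d=\mathbb E[\Gamma(\sigma z)\mathrm{He}_d(z)^T]/(d!\,\sigma^d)$. For a unit vector $v$, the Poincaré inequality gives $\mathbb E(v^T\Gamma(\sigma z))^2\le(\sigma/\Delta)^2\le1/4$. Bessel's inequality then gives $\|Q_d\|\le\sigma^{-d}/(2\sqrt{d!})$. Finally, $\sum_da^d/\sqrt{d!}\le\sqrt2\,e^{a^2}$ by Cauchy–Schwarz, and we take $a=2\rho/\sigma$.

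From now on, set
$$\eta=\frac{\Delta^2}{104\rho},\qquad\sigma^2=\frac{\eta\Delta^3}\rho.$$
Then $\|Q-\Gamma\|\le\eta$ on $\mathcal D$, and $\|Q\|_*\le\exp(O(\rho^4/\Delta^5))$.

**Step 3: Refinement to accuracy $\epsilon$.** Let $\Omega$ be the set of complex numbers within distance one of $[-\rho,\rho]$. It lies inside the ellipse with foci $\pm4\rho$ and semi-minor axis 2. The function $\varphi'$ is holomorphic and bounded on $|\mathrm{Im}\,\zeta|\le3$. Its Chebyshev truncation of degree $d$ on $[-4\rho,4\rho]$ thus has error at most $C\rho e^{-cd/\rho}$ on $\Omega$.

Integrating from zero gives real polynomials $\varphi_l$, $l\ge0$, such that
$$\varphi_l(0)=0,\qquad\sup_\Omega|\varphi_l'-\varphi'|\le\eta4^{-l},\qquad\deg\varphi_l\le d_0(l+1),$$
where $d_0=O(\rho\ln\chi)$ is a positive integer. Put $\varphi_{-1}=0$ and, for complex $|t|\le2$,
$$\varphi^t=\sum_{l\ge0}t^l(\varphi_l-\varphi_{l-1}).$$
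Then $\varphi^1=\varphi$, and $|(\varphi^t-\varphi)'|\le6\eta$ on $\Omega$.

Fix $u=\Psi(g)\in\mathcal D$ and $q=Q(u)$. For $|t|\le1+\Delta/4$, consider the equation
$$\delta=t\big[u-q+G[\varphi^t](q+\delta)\big]\tag{8}$$
on the complex ball $\|\delta\|\le\Delta/2$.

All arguments $x_k^T(q+\delta)$ lie in $\Omega$ and have imaginary part at most $\Delta/2$ in absolute value. At such points $|\varphi'|\le\cos^{-2}(\Delta/4)\le1+\Delta/8$, so $|(\varphi^t)'|\le1+\Delta/4$. The right side of (8) is therefore Lipschitz in $\delta$ with constant
$$(1+\Delta/4)^2(1-\Delta)\le1-\Delta/2.$$
Since $u-q+G(q)=\Psi(g)-\Psi(q)$, its norm at $\delta=0$ is at most $2(\eta+12\eta\rho)\le\Delta^2/4$. It is thus a contraction of the ball into itself. The fixed point $\delta(t)$ is holomorphic in $t$, and uniqueness gives $\delta(1)=g-q$.

Write $\delta(t)=\sum_{n\ge1}\delta_n(u)t^n$ and
$$\big(G_j[\varphi^t]-G[\varphi^t]\big)(q+\delta(t))=\sum_{n\ge0}H_n(u)t^n.$$
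The left side has norm at most $5\rho$ and equals $H(u)$ at $t=1$. By Cauchy's estimate, $P=\sum_{n\le M}H_n$ satisfies
$$\sup_{\mathcal D}\|P-H\|\le20\chi(1+\Delta/4)^{-M}\le\epsilon/16\tag{9}$$
for some $M=O(\Delta^{-1}\ln(\chi/\epsilon))$.

To bound $\|P\|_*$, put
$$s=2\rho+\|Q\|_*+1,\qquad\Lambda=(2s)^{d_0},\qquad t_0=\frac1{4\Lambda}.$$
The polynomial $f=\varphi_l-\varphi_{l-1}$ is bounded by 2 on the unit disc. Its coefficients are thus at most 2 in absolute value, and $\sum_a|f_a|s^a\le\Lambda^{l+1}$.

Comparing powers of $t$ in (8) expresses $\delta_{n+1}$ through $u$, $Q$, and finitely many terms of the form (6) in $Q,\delta_1,\dots,\delta_n$. If $\sum_{k\le n}\|\delta_k\|_*t_0^k\le1$, it follows that
$$\sum_{k\le n+1}\|\delta_k\|_*t_0^k\le t_0\Big[2\rho+\|Q\|_*+\sum_{l\ge0}t_0^l\Lambda^{l+1}\Big]\le1.$$
By induction, this bound holds for all $n$. The same computation gives $\sum_n\|H_n\|_*t_0^n\le3\Lambda$. Consequently,
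$$\|P\|_*\le B:=(4\Lambda)^{M+1},\qquad\ln B=O\big(\chi^6\ln\chi\,\ln(\chi/\epsilon)\big)=O\big(\chi^7\ln(1/\epsilon)\big).\tag{10}$$

**Step 4: Counting failures.** This step is the usual perceptron, or energy increment, argument; see [15] for a tensor version. For large $C_0$, we have $D\ge\log_2(16B/\epsilon)$. Truncating $P$ at degree $D$ changes it by at most $B2^{-D}\le\epsilon/16$ on $\|u\|\le\rho$.

Define
$$\phi(u)=\bigoplus_{d\ge0}\frac{(\sqrt D\,u/\rho)^{\otimes d}}{\sqrt{d!}},\qquad\text{so that}\qquad\langle\phi(u),\phi(u')\rangle=e^{Du^Tu'/\rho^2}.$$
Since $d!\le D^d$ for $d\le D$, the truncation equals $\Theta\phi(u)$ for an operator with $\|\Theta\|\le B$. This operator has $W$ rows, so $\|\Theta\|_F^2\le WB^2$. By (9), $\|\Theta\phi-H\|\le\epsilon/8$ on $\mathcal D$.

Algorithm 1 maintains $\hat H=\hat\Theta\phi$, starting from $\hat\Theta=0$, and adds $e^{-D}r\phi(u)^T$ to $\hat\Theta$ at each failure. Because $\|\hat H-\tilde H\|\le\epsilon/2$, a failure implies $\|r\|>\epsilon/2$. Hence $\langle r,(\Theta-\hat\Theta)\phi(u)\rangle\ge\frac34\|r\|^2$. Using $\|\phi(u)\|^2\le e^D$, the update lowers $\|\Theta-\hat\Theta\|_F^2$ by at least
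$$e^{-D}\big(\tfrac32-1\big)\|r\|^2\ge e^{-D}\epsilon^2/8.$$
There are therefore at most $8WB^2e^D/\epsilon^2\le W\epsilon^{-C\chi^7}$ failures.

To obtain (3), keep presenting a global model on which the current predictor fails, as long as one exists. The process stops within the same bound. ∎

### B. Proof of Theorem 2

For the bound $N^*\ge W$, give the anchor zero features. Give user $j$ the features $e_1,\dots,e_W$, with $m_j=3/4$. If $N<W$, then $v^To$ is constant for some unit vector $v$. However, concavity gives $v^TG_j(v)\ge\frac34\varphi(1)>\frac12$, and $G_j$ is odd. The predictor thus fails at $g=v$ or at $g=-v$.

For the exponential bound, let $\psi(t)=t-\varphi(t)=t^3/12+O(t^5)$. The following lemma lets us design gradient steps.

**Lemma 1.** *Let $0\preceq A\preceq I/2$. Take finitely many $\nu_k>0$ and $\|\xi_k\|\le1$ with $\sum_k\nu_k\xi_k\xi_k^T\preceq I/2$. Then*
$$\Psi_0(g)=Ag+\sum_k\nu_k\xi_k\psi(\xi_k^Tg)$$
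*is a limit, uniformly on bounded sets, of local model maps (1) with $S_i=I-A$ and $c_i=0$.*

*Proof:* Equation (1) can be written as $w_i-c_i=(I-S_i)g+m\sum_kx_k\psi(x_k^Tg)$. Fix a small $m$ and take $\lfloor\nu_k/m\rfloor$ copies of each $\xi_k$.

The part of $I-A$ that these samples leave uncovered is positive semidefinite. Write it as $\sum_{l\le W}v_lv_l^T$ with $\|v_l\|\le1$, and add $J=\lceil m^{-2}\rceil$ copies of each $v_l/\sqrt{mJ}$. Since $|\psi(t)|\le|t|^3/12$, these copies contribute at most $mW\|g\|^3$ to the nonlinear term.

Set $\lambda=4mK_i$. Listing every sample once with each label, at the same $\lambda$, gives $c_i=0$ and preserves $G_i$. Now let $m\to0$. ∎

Let $n$ be large, and let $p,q$ range over the unit sphere of $\mathbb R^n$. The parameters $\delta,\theta,\kappa,\eta$ below are chosen in that order. Unless stated otherwise, each equals $n^{-C}$ for its own sufficiently large absolute constant $C$.

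**Step 1: An oscillating network.** For $\kappa\ge0$, let $\omega_\kappa$ be the inverse of $y\mapsto\kappa y+\psi(y)$. We have $\psi(t+h)-\psi(t)\ge2\psi(h/2)$ for $h>0$. The functions $\omega_\kappa$ are therefore uniformly $1/3$-Hölder on increments of size at most one. In a three-layer network with polynomial size and weights, sufficiently small inverse-polynomial perturbations thus change the activations by $o(1)$ in norm.

We construct a network
$$\bar y^\ell=\omega_\kappa(v^\ell+M_\ell\bar y^{\ell-1}),\qquad\ell=1,2,3,\tag{11}$$
with widths $4n$, $4n+1$, and $1$. Here $M_1=0$, the other weights are polynomial in $n$, $v^1$ is affine in $(p,q)$, and $v^2,v^3$ are constant. We need two versions:

- **(a)** $\kappa=n^{-C}$ and $\|\bar y\|\le1/2$;
- **(b)** $\kappa=1$ and $\|\bar y\|\le n^C$.

In both versions, the output will be $\bar y^3=f(p^Tq)+o(1)$, where
$$(-1)^lf(t)\ge c\quad\text{whenever}\quad4n^{3/2}t\in[l+\tfrac14,l+\tfrac34],\quad0\le l<4n.\tag{12}$$

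Start with the activation $\omega(s)=s^{1/3}$ in case (a) and $\omega=\omega_1$ in case (b). Both are smooth near 1, with $\omega''(1)\ne0$. The first layer uses
$$\sum_i\sum_\pm\big[\omega(1\pm\delta(p_i+q_i))-\omega(1\pm\delta(p_i-q_i))\big]=4\delta^2\omega''(1)\,p^Tq+O(\delta^4)$$
to approximate $s=4n^{3/2}p^Tq$. The second layer forms
$$h(s)=\sum_{l=0}^{4n-1}(-1)^l\beta(s-l),$$
with the following bump $\beta$.

In case (a), take $\beta(s)=s^{1/3}-(s-1)^{1/3}$. It is positive and symmetric about $1/2$. It lies in $[1,2]$ on $[0,1]$, exceeds $3/2$ on $[1/4,3/4]$, and decreases from 1 on $[1,\infty)$, with $\beta(5/4)<1/2$. Each of the two alternating tails of $h$ is bounded by its first term.

In case (b), take $\beta(s)=\omega(20s)-\omega(20(s-1))-10$. The function $\omega(s)-s/2=\tanh(\omega(s)/2)$ increases from $-1$ to $1$ and exceeds $3/4$ at $s=5$. Thus $\beta\ge0$, $\sum_l\beta(s-l)\le2$, and $\beta>3/2$ on $[1/4,3/4]$.

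In either case, $|h|\le2$ everywhere and $(-1)^lh\ge1/2$ on $[l+1/4,l+3/4]$.

In case (b), the third layer outputs $\omega_1(h)$. In case (a), it outputs $\omega_0(\psi(1/4)h/2)$, which has magnitude at most $1/4$. In that case we also replace each cube root by
$$\theta^{-1}\omega_0(\theta^3s/12)=s^{1/3}+O(\theta^2|s|)$$
and absorb the factors into the weights. The first two layers then have norm $o(1)$. Finally, we replace $\omega_0$ by $\omega_\kappa$, which is a small perturbation because $\omega_\kappa(s)=\omega_0(s-\kappa\omega_\kappa(s))$. This gives (11) and (12).

**Step 2: Placing the network in an inverse gradient step.** We use symmetric couplings with geometrically weakened feedback, an idea from [16]. Write $g=(g^1,g^2,g^3)$ and $y^\ell=\alpha_\ell g^\ell$. With $M_4=0$, define
$$\Psi_0^\ell(g)=\nu_\ell\alpha_\ell\big[\kappa y^\ell+\psi(y^\ell)-M_\ell y^{\ell-1}-\eta^2M_{\ell+1}^Ty^{\ell+1}\big].$$
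In case (a), take $\alpha_\ell=1$ and $\nu_\ell=\eta^{2\ell}$. In case (b), take $\alpha_\ell=\eta^{3-\ell}$ and $\nu_\ell=1/(3\alpha_\ell^2)$. In both cases $\nu_{\ell+1}=\eta^2\nu_\ell$ and $\alpha_3=1$.

The linear part of $\Psi_0$ is $A=E(\kappa I-\eta\mathcal M)E$. Here $E=\mathrm{diag}(\sqrt{\nu_\ell}\,\alpha_\ell I)$, and $\mathcal M$ is the symmetric matrix with off-diagonal blocks $M_\ell$. Choose $\eta\|\mathcal M\|\le\kappa/4$, so that
$$\tfrac34\kappa E^2\preceq A\preceq\tfrac54\kappa E^2.$$
Then Lemma 1 applies. We have $A\succeq n^{-C}I$ in case (a) and $A\succeq I/4$ in case (b).

For the input $u^\ell=\nu_\ell\alpha_\ell v^\ell$, the equation $\Psi_0(g)=u$ reads
$$y^\ell=\omega_\kappa\big(v^\ell+M_\ell y^{\ell-1}+\eta^2M_{\ell+1}^Ty^{\ell+1}\big).$$
Freeze the last term at any point within distance one of $\bar y$, and evaluate the layers in order. The result is $\bar y+o(1)$. Brouwer's theorem therefore gives a solution $y=\bar y+o(1)$. It satisfies $\|g\|\le2/3$ in case (a) and $\|g\|\le n^C$ in case (b). Its last coordinate is $f(p^Tq)+o(1)$.

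Take the anchor from Lemma 1. Its map is strongly monotone with constant $\lambda_{\min}(A)>0$, so these conclusions persist up to $o(1)$, uniformly in $(p,q)$. Let user $j$ be any admissible user whose last feature is always zero. The last coordinate of $w_j$ is then that of $g$.

After padding with unused coordinates, the instance is admissible if $W\ge8n+2$ and either $\Delta\le n^{-C}$ or $\rho\ge n^C$. One of these alternatives holds when $\chi\ge n^{2C}$. The input $u$ is affine in $(p,q)$, and its last coordinate is constant. A predictor satisfying (3) thus gives
$$\Big|f(p^Tq)-b-\sum_{l=1}^N\sigma_l(a_l^Tp+\tilde a_l^Tq)\Big|\le\epsilon+o(1)\tag{13}$$
for all $p,q$, with continuous functions $\sigma_l$.

**Step 3: A rank bound.** We follow Daniely's spherical harmonic method [13], using a rank count in place of his bound on the weights. Regard each function of $(p,q)$ as an integral operator on the sphere with its uniform probability measure. Let $\mathcal H_k$ be the space of harmonics of degree $k$. For $k\ge n\ge5$,
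$$\dim\mathcal H_k\ge\binom{2n-2}n\ge2^n.$$

By the Funk–Hecke formula, $f(p^Tq)$ acts on $\mathcal H_k$ as a scalar $f_k$. The range of the $l$th term in (13) consists of functions of $a_l^Tp$. Their projections onto $\mathcal H_k$ are multiples of one zonal harmonic. For $k\ge1$, the compression of the network to $\mathcal H_k$ therefore has rank at most $N$.

If $N\le2^{n-1}$, the mean squared error in (13) is at least
$$\sum_{k\ge n}f_k^2(\dim\mathcal H_k-N)\ge\frac12\min_{\deg R<n}\mathbb E\big(f(t)-R(t)\big)^2,\qquad t=p^Tq.$$

Group the intervals in (12) into $2n$ consecutive pairs. A polynomial of degree below $n$ keeps one sign across at least $n$ of these pairs. It thus differs from $f$ by at least $c$ on $n$ intervals, each of length $1/(8n^{3/2})$. The density of $t$ is at least $c\sqrt n$ on $[0,n^{-1/2}]$. The mean squared error is therefore at least an absolute positive constant.

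For small $\epsilon_0$ and large $n$, this contradicts (13). Hence $N^*>2^{n-1}$ whenever $W\ge8n+2$ and $\chi\ge n^{2C}$. Take the largest such $n$. Bounded values of $n$ are covered by $N^*\ge1$ and a smaller $c$. ∎

### C. Proof of Theorem 3

Fix $n$ and distinct numbers $\alpha_1,\dots,\alpha_n\in(0,1]$. The functions $t\mapsto\alpha_k\psi(\alpha_kt)$ are linearly independent on every interval, because their poles nearest to zero, $\pm\mathrm i\pi/\alpha_k$, are distinct. Choose $t_1,\dots,t_n\in(0,1/2)$ so that the matrix $[\alpha_k\psi(\alpha_kt_l)]$ is invertible.

Put $h_\nu(t)=\sum_k\nu_k\alpha_k\psi(\alpha_kt)$ and $\nu^0=(1,\dots,1)/(4n)$. For small $\eta>0$ and each sign vector $s\in\{\pm1\}^n$, the linear system
$$h_\nu(t_l+\eta s_l/2)=h_{\nu^0}(t_l),\qquad l=1,\dots,n,$$
has a solution $\nu^s$ near $\nu^0$. In particular, its entries are positive and sum to at most $1/2$.

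Let $v=(1,-\eta)^T$ and $A=vv^T/4$. Consider the following maps for the anchor and for user $j$, respectively:
$$\Psi_s(g)=Ag+e_1h_{\nu^s}(g_1),\qquad\tilde\Psi(g)=Ag+\tfrac12e_2\psi(g_2).$$
The points $g^{l,s}=(t_l+\eta s_l/2,\ s_l/2)$ lie in the open unit disc and satisfy $v^Tg^{l,s}=t_l$. Hence
$$\Psi_s(g^{l,s})=\tfrac14t_lv+e_1h_{\nu^0}(t_l)=:u_l$$
does not depend on $s$. At $g^{l,s}$, the second coordinate of the desired output $\Psi_s-\tilde\Psi$ equals $-s_l\psi(1/2)/2$. Its magnitude exceeds $1/200$.

Approximate both maps using Lemma 1 with the same $m$. Pad the datasets with zero features so that their sizes, and hence their learning rates, agree. Then $S_{i^*}=S_j=I-A$. Since $A$ is singular, $\lambda L=1$.

The map $\Psi_s$ is a homeomorphism of $\mathbb R^2$: its value determines $v^Tg$ and $h_{\nu^s}(g_1)$, and $h_{\nu^s}$ is an increasing bijection. For a sufficiently good approximation, the map
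$$g\mapsto\Psi_s^{-1}\big(u_l+\Psi_s(g)-w_{i^*}(g)\big)$$
sends any prescribed small closed disc about $g^{l,s}$ into itself. By Brouwer's theorem, $w_{i^*}(g)=u_l$ holds exactly at some $g$ in that disc.

A predictor with error at most $1/400$ must therefore satisfy $\operatorname{sign}o_2(u_l)=-s_l$ for every $l$. If one architecture worked for all datasets, it would shatter $n$ points for every $n$. This is impossible, because a sigmoidal network with $a$ weights and $b$ nodes has VC dimension $O(a^2b^2)$ [17]. ∎

### D. Proof of Corollary 1

As in Step 3 of Appendix A, choose a polynomial $f$ of degree $d=O(\rho\ln(\rho/\epsilon))$ with $f(0)=0$ and $|f'-\varphi'|\le\epsilon/(32\rho)$ on $\Omega$. By (5), $P=G_j[f]-G[f]$ is within $\epsilon/16$ of $G_j-G$ on the ball. By (6), $\|P\|_*\le2(4\rho)^d$. Step 4 now gives the first bound.

For the second bound, sample $N$ of a user's nonzero features with probabilities proportional to $\|x_k\|^2$, and form the unbiased estimate of $G$. For $\|v\|,\|g'\|\le1$ and $\hat x_k=x_k/\|x_k\|$,
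$$v^TG(\rho g')=\rho\operatorname{tr}(S)\,\mathbb E_k\big[(v^T\hat x_k)f_k(\hat x_k^Tg')\big],\qquad f_k(b)=\frac{\varphi(\rho\|x_k\|b)}{\rho\|x_k\|}.$$
The map $(a,b)\mapsto af_k(b)$ is $\sqrt2$-Lipschitz on $[-1,1]^2$. The vector contraction inequality [18] bounds the Rademacher average of such compositions by twice the sum of the averages of the two coordinate classes. Each of those averages is at most $N^{-1/2}$.

By symmetrization and $\operatorname{tr}S\le W$, the expected uniform error is at most $8\rho W/\sqrt N$. Applying this to both users gives the second bound. ∎

## References

[1] M. Chen, H. V. Poor, W. Saad, and S. Cui, "Convergence time optimization for federated learning over wireless networks," arXiv:2001.07845, 2020.

[2] Y. J. Cho, J. Wang, and G. Joshi, "Client selection in federated learning: Convergence analysis and power-of-choice selection strategies," arXiv:2010.01243, 2020.

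[3] T. Chen, G. Giannakis, T. Sun, and W. Yin, "LAG: Lazily aggregated gradient for communication-efficient distributed learning," *NeurIPS*, 2018.

[4] J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud, and J.-H. Jacobsen, "Invertible residual networks," *ICML*, 2019.

[5] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, 1993.

[6] T. De Ryck, S. Lanthaler, and S. Mishra, "On the approximation of functions by tanh neural networks," arXiv:2104.08938, 2021.

[7] H.-Y. Wang, M. Wang, and L. Ziyin, "Width-independent compressibility of deep neural networks," arXiv:2608.21752, 2026.

[8] S. Shalev-Shwartz, O. Shamir, and K. Sridharan, "Learning kernel-based halfspaces with the 0-1 loss," *SIAM J. Comput.*, 2011.

[9] Y. Zhang, J. D. Lee, and M. I. Jordan, "$\ell_1$-regularized neural networks are improperly learnable in polynomial time," *ICML*, 2016.

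[10] G. Vardi, O. Shamir, and N. Srebro, "The sample complexity of one-hidden-layer neural networks," *NeurIPS*, 2022.

[11] L. Venturi, S. Jelassi, T. Ozuch, and J. Bruna, "Depth separation beyond radial functions," *J. Mach. Learn. Res.*, 2022.

[12] R. Eldan and O. Shamir, "The power of depth for feedforward neural networks," *COLT*, 2016.

[13] A. Daniely, "Depth separation for neural networks," *COLT*, 2017.

[14] A. Klivans, R. O'Donnell, and R. Servedio, "Learning geometric concepts via Gaussian surface area," *FOCS*, 2008.

[15] A. A. Ergür, J. Rebollo Bueno, and P. Valettas, "Approximate real symmetric tensor rank," arXiv:2207.12529, 2022.

[16] X. Xie and H. S. Seung, "Equivalence of backpropagation and contrastive Hebbian learning in a layered network," *Neural Comput.*, 2003.

[17] M. Karpinski and A. Macintyre, "Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks," *J. Comput. Syst. Sci.*, 1997.

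[18] A. Maurer, "A vector-contraction inequality for Rademacher complexities," *ALT*, 2016.
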